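\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\veps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\divv}{div}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Optimal accuracy of clustering dynamics on graphs]{Optimal accuracy of clustering dynamics on graphs: sharp bounds for rate matrices along the Fokker-Planck interpolation}
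\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Craig, Garc\'ia Trillos and Slep\v cev cluster data with continuous time Markov chains that imitate a Fokker-Planck equation, in which a parameter $\beta\in[0,1]$ interpolates between the heat equation and mean shift. We determine how accurate such an imitation can be. Consider $n$ independent samples from a smooth, positive, nonconstant density on a closed connected manifold of dimension $m\geq2$, and measure the error in the $1$-Wasserstein distance, uniformly over starting points and over a fixed time interval. We find the smallest error among all rate matrices on the sample, up to constants, for every $\beta$ at once. The rate matrix is allowed to depend on the density. For mean shift the answer is $n^{-1/(m+1)}$. As diffusion is added it becomes $(n(1-\beta))^{-1/(m-1)}$, and then $(\log n/n)^{1/m}$. By comparison, graph mean shift with a uniformly Lipschitz potential, on a proximity graph at or above the connectivity scale, has error at least of order $(\log n/n)^{1/(2m)}$. For mean shift the lower bounds persist when accuracy is required at a single time.
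\end{abstract}

\maketitle

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

This paper is about the accuracy with which a Markov chain on a data set can reproduce the mean shift flow, or any of the Fokker-Planck equations that join this flow to the heat equation. The question comes from the work of Craig, Garc\'ia Trillos and Slep\v cev \cite{CGS}. They describe diffusion maps \cite{CL}, the hill climbing methods of \cite{KNF,VS}, and a new graph version of mean shift \cite{FH} in one language. Each method is a rate matrix $Q$ on the data, and a point $x$ is embedded as the probability vector $e^{TQ}(x,\cdot)$. They then show formally that two families of rate matrices approximate the same Fokker-Planck equations in the large sample limit. Since their framework admits every rate matrix, one may ask how much could be gained by choosing a better one.

We answer this up to constants, for data on a closed $m$-dimensional manifold with a smooth, positive, nonconstant density, and for the Wasserstein error over all starting points and a bounded time interval. If the diffusion coefficient is $\nu$, then following the equation to accuracy $r$, on a data set that covers the manifold to within $r$, takes
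\begin{equation}\label{eq:count}
 r^{-m}\Big(1+\frac{r}{r^2+\nu}\Big)
\end{equation}
points, up to constants. No rate matrix manages with fewer, and this many evenly spread points always suffice.

The factor $r^{-m}$ is the cost of recording a position. The second factor is the cost of keeping time. A continuous time chain has exponential holding times, so it must pass through about $\sigma^{-2}$ states per unit time if its timing errors are to stay below $\sigma$. The tolerance here is $\sigma^2=r^2+\nu$. A trajectory needs time of order $r$ to cross a ball of radius $r$, so one expects that such a ball must hold $r/\sigma^2$ states. The main work is to prove this for an arbitrary rate matrix, which may have cycles, long jumps and very large rates, and need not be consistent with any differential operator.

We first fix the setting.

\subsection{Mean shift and Fokker-Planck dynamics on a manifold}\label{sec:setting}

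Throughout, $\M\subset\R^d$ is a smooth, compact, connected manifold without boundary, of dimension $m\geq1$. The probability density $\rho$ on $\M$ is smooth, positive and not constant, and $T>0$ is a fixed time. For $\beta\in[0,1]$ we write
\[
 \nu:=1-\beta,\qquad v:=\beta\nabla\log\rho,\qquad \LL:=\nu\Delta+v\cdot\nabla ,
\]
where all differential operators are those of $\M$. Let $f_t^x$ be the solution, with $f_0^x=\delta_x$, of
\begin{equation}\label{eq:FP}
 \partial_tf_t=(1-\beta)\Delta f_t-\beta\divv(f_t\nabla\log\rho).
\end{equation}
This is the formal continuum limit found in \cite[Section 4.2]{CGS}. The semigroup $S_tg(x):=\int g\,df_t^x$ has generator $\LL$. We denote the flow of $v$ by $\Phi_t$. For $\beta=1$ it is the mean shift flow, and $f_t^x=\delta_{\Phi_tx}$.

Distances, Lipschitz constants and the Wasserstein distance $W_1$ refer to the Euclidean distance of $\R^d$, which on $\M$ is comparable to the geodesic one. The closed ball $B(x,r)\subset\M$ has volume comparable to $r^m$ for $r\leq1$. If $L>0$ is a Lipschitz constant for $\nabla\log\rho:\M\to\R^d$, Gronwall's lemma gives, for all $t\in\R$,
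\begin{equation}\label{eq:flow}
 |\Phi_tx-\Phi_ty|\leq e^{L|t|}|x-y|,\qquad |v(\Phi_tx)|\leq e^{L|t|}|v(x)|.
\end{equation}
Reversing time gives the corresponding lower bounds. Unless we say otherwise, constants are positive and depend only on $\M$, $\rho$ and $T$. In particular they do not depend on $\beta$. The values of $c$ and $C$ may change from line to line.

\subsection{Rate matrices on data and their error}

Let $\X\subset\M$ be a set of $n$ points, with covering radius $h(\X):=\max_{w\in\M}\dist(w,\X)$. A \emph{rate matrix} on $\X$ is a matrix $Q$ with nonnegative off-diagonal entries and zero row sums. We write $X_t$ for the associated chain, $P_t:=e^{tQ}$ for its semigroup, and $\Lambda(Q):=\max_x|Q(x,x)|$ for its largest jump rate.

\begin{definition}
Given $\beta$, the \emph{error} of $Q$ at the point $x\in\X$ and time $t$ is
\[
 e_t(x):=W_1\big(e^{tQ}(x,\cdot),f_t^x\big)=\sup_{\Lip g\leq1}|P_tg(x)-S_tg(x)| .
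\]
Its \emph{uniform error} is $\Err_\beta(Q):=\max_{x\in\X}\sup_{0\leq t\leq T}e_t(x)$.
\end{definition}

The example to keep in mind is the \emph{graph mean shift} matrix of \cite[Sections 2.2.1 and 4.1]{CGS}. Its off-diagonal entries are
\begin{equation}\label{eq:Qms}
 Q^{ms}(x,y)=\frac{c_\eta}{n\veps^{m+2}}\,\big(b(y)-b(x)\big)_+\,\eta\Big(\frac{|x-y|}{\veps}\Big).
\end{equation}
Here $\eta\geq0$ is a bounded kernel with compact support, $c_\eta$ is a normalizing constant, $\veps$ is the graph length scale, and the potential $b$ is $-1/\rho$ or an estimate of it.

\subsection{Outline}

Section \ref{sec:results} states the results and compares them with earlier work. Section \ref{sec:cont} collects estimates for \eqref{eq:FP}. The lower bounds are proved in section \ref{sec:lower}, and rate matrices that attain them are built in section \ref{sec:upper}. In these sections the data set is arbitrary. Section \ref{sec:random} turns to random samples and to graph mean shift.

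\section{Optimal accuracy of Fokker-Planck dynamics on graphs}\label{sec:results}

The assumptions of section \ref{sec:setting} are in force in all statements. The first two theorems give a precise meaning to \eqref{eq:count}.

\begin{theorem}\label{thm:lower}
There is $c>0$ with the following property. Let $\beta\in[0,1]$ and $r\in(0,1]$. If $h(\X)\leq r$ and some rate matrix $Q$ on $\X$ has $\Err_\beta(Q)\leq r$, then
\[
 n\geq c\,r^{-m}\Big(1+\frac r{r^2+\nu}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
There are $K_*,C>0$ with the following property. Let $\beta\in[0,1]$ and $r\in(0,1]$, and suppose that
\begin{equation}\label{eq:enough}
 \#\big(\X\cap B(w,r)\big)\geq K_*\Big(1+\frac r{r^2+\nu}\Big)\qquad\text{for all }w\in\M .
\end{equation}
Then there is a rate matrix $Q$ on $\X$ with $\Err_\beta(Q)\leq Cr$, and with $Q(x,y)=0$ whenever $|x-y|>Cr$. If $\nu\leq r^2$, each row of $Q$ has at most one positive entry.
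\end{theorem}

For random data there are three regimes. We write $h_n:=(\log n/n)^{1/m}$.

\begin{theorem}\label{thm:random}
Let $m\geq2$, and let $\X$ consist of $n$ independent samples from $\rho$. With probability tending to one as $n\to\infty$, for all $\beta\in[0,1]$ simultaneously,
\[
 c\,r_n(\beta)\leq\inf_Q\Err_\beta(Q)\leq C\,r_n(\beta),
\]
where the infimum is over all rate matrices on $\X$ and
\[
 r_n(\beta):=\begin{cases}
 n^{-1/(m+1)}&\text{if }\ 1-\beta\leq n^{-2/(m+1)},\\[2pt]
 \big(n(1-\beta)\big)^{-1/(m-1)}&\text{if }\ n^{-2/(m+1)}\leq1-\beta\leq h_n/\log n,\\[2pt]
 h_n&\text{if }\ 1-\beta\geq h_n/\log n.
 \end{cases}
\]
\end{theorem}

The embedding of \cite{CGS} uses the chain only at time $T$. One might hope to gain accuracy by letting the chain do something unrelated to the flow at earlier times, or by giving up on a few starting points. For mean shift, neither relaxation on its own improves the rate.

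\begin{theorem}\label{thm:MS}
Let $\beta=1$ and $m\geq1$, and let $\X$ consist of $n$ independent samples from $\rho$. With probability tending to one, the following statements hold.
\begin{enumerate}
\item[(a)] Every rate matrix $Q$ on $\X$ satisfies
\[
 \max_{x\in\X}e_T(x)\geq c\max\big\{n^{-1/(m+1)},\,(1+\Lambda(Q))^{-1/2}\big\}.
\]
\item[(b)] Every rate matrix $Q$ on $\X$ satisfies $\frac1n\sum_{x\in\X}\sup_{t\leq T}e_t(x)\geq c\,n^{-1/(m+1)}$.
\item[(c)] Fix $c_*,L_*>0$. If $c_*h_n\leq\veps\leq1$ and $\Lip b\leq L_*$, then the matrix \eqref{eq:Qms} satisfies $\max_xe_T(x)\geq c'\sqrt\veps$. The constant $c'$ depends also on $\eta$, $c_*$ and $L_*$.
\end{enumerate}
\end{theorem}

So, under the hypotheses of (c), graph mean shift has error at least of order $(\log n/n)^{1/(2m)}$, even with the exact potential $b=-1/\rho$. For $m\geq2$ the exponent $1/(2m)$ can be raised to $1/(m+1)$ by changing the rate matrix, and it can be raised no further.

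\begin{remark}[Monotone schemes]
A rate matrix is a linear, positivity preserving discretization in space. Limits on the order of such schemes go back to Godunov \cite{Godunov}. For rough data the classical rate is the square root of the mesh size. Tang and Teng \cite{TT} proved that it is sharp in $L^1$ for monotone difference schemes. Delarue, Lagouti\`ere and Vauchelet \cite{DLV} proved that it is the exact Wasserstein rate of the upwind scheme on Cartesian grids, using the Markov chain interpretation from \cite{DL}; see also \cite{SS}. On a grid of $n$ points this rate is $n^{-1/(2m)}$, and Theorem \ref{thm:MS}(c) is its counterpart for \eqref{eq:Qms}. Those lower bounds use the structure of the scheme and of the grid. Theorem \ref{thm:random} shows that they do not extend to all rate matrices when $m\geq2$. We are not aware of an earlier sharp bound over all rate matrices in these dimensions, with or without diffusion.
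\end{remark}

\begin{remark}[Markov clocks]
The closest precursor of our lower bounds is the theorem of Aldous and Shepp \cite{AS}: the absorption time of a continuous time chain with $N$ transient states has variance at least $1/N$ times its squared mean. We borrow their idea of comparing the number of states with a quadratic variation. Their theorem concerns one hitting time, and suggests only that $n\gtrsim r^{-2}$. To obtain \eqref{eq:count} we must show that different parts of the manifold cannot share a clock. We must also work from first moments at fixed times, which give no direct control of the variance of a hitting time.
\end{remark}

\begin{remark}[Convergence of particular methods]
Continuum limits of upwind dynamics on graphs are studied in \cite{EPSS,EHS}, upwind random walks on manifolds in \cite{GL}, and the approximation of diffusion semigroups by graph transition matrices in \cite{CW}. Consistency of hill climbing methods for clustering is proved in \cite{AQ,ACQ}. Each of these works analyzes given algorithms, while we optimize over the rate matrix.
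\end{remark}

\begin{remark}[Scope]
The rate matrices in our theorems may depend on $\rho$. The lower bounds are therefore not statistical, and no density estimator can remove them. The upper bound uses $\rho$; see Remark \ref{rem:plugin}. All results concern the dynamics with their time parametrization, and not the final cluster labels. Continuous time is essential, since the map sending $x$ to the data point nearest to $\Phi_Tx$ has error at most $h(\X)$. We do not determine the optimal error at a single time for general $\beta$.
\end{remark}

\section{Estimates at the continuum level}\label{sec:cont}

The estimates in this section are proved by standard methods. We give the proofs because the constants must be uniform as $\nu\to0$.

\begin{lemma}\label{lem:cont}
For $\beta\in[0,1]$ and $0\leq t\leq3T$ the following hold.
\begin{enumerate}
\item[(i)] $\int|y-\Phi_tx|^2\,df_t^x(y)\leq C\nu t$.
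\item[(ii)] $\int_\M S_tg\leq C\int_\M g$ for continuous $g\geq0$.
\item[(iii)] $\Lip(S_tg)\leq C\Lip g$.
\item[(iv)] If $0<r\leq1$ and $g$ is smooth with $\|\nabla^jg\|_\infty\leq r^{1-j}$ for $1\leq j\leq4$, then
\[
 \|\nabla^jS_tg\|_\infty\leq C(r^2+\nu t)^{(1-j)/2},\qquad1\leq j\leq4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
As a function of $(s,y)$, the squared distance to a trajectory satisfies
\begin{equation}\label{eq:sq}
\begin{split}
 (\partial_s+\LL)|y-\Phi_sx|^2&=2(y-\Phi_sx)\cdot\big(v(y)-v(\Phi_sx)\big)+\nu\Delta|y-\Phi_sx|^2\\
 &\leq2L|y-\Phi_sx|^2+C\nu .
\end{split}
\end{equation}
Gronwall's lemma gives (i). In the remaining parts we may assume by approximation that $g$ is smooth. Part (ii) follows from $\frac d{dt}\int S_tg=-\int(\divv v)S_tg$.

For (iii) and (iv) we use Bernstein's method. Let $u=S_tg$ and $w_j=|\nabla^ju|^2$. Commuting $\nabla^j$ with $\LL$ produces terms linear in $\nabla u,\dots,\nabla^ju$. Their coefficients involve $v$, the curvature, and their derivatives, and are bounded uniformly in $\beta$. Hence
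\[
 (\partial_t-\LL)w_j\leq-2\nu w_{j+1}+C(w_1+\dots+w_j).
\]
The case $j=1$ and the maximum principle give (iii). For (iv), put
\[
 W:=\sum_{j=1}^4\frac{(r^2+\nu t)^{j-1}}{(j-1)!}\,w_j .
\]
The term obtained by differentiating the $j$-th coefficient is absorbed by the negative term coming from $w_{j-1}$. Since $r^2+\nu t$ is bounded, we get $(\partial_t-\LL)W\leq CW$. At $t=0$ we have $W\leq4$, and the maximum principle concludes the proof.
\end{proof}

The next lemma says that a diffusion of sufficient strength enters the largest hole in the data. It is the source of the logarithm in Theorem \ref{thm:random}.

\begin{lemma}\label{lem:hole}
There are $h_0,c>0$ such that, if $h:=h(\X)\leq h_0$ and $h^2\leq\nu T$, then $\Err_\beta(Q)\geq ch$ for every rate matrix $Q$ on $\X$.
\end{lemma}

\begin{proof}
Choose $z\in\M$ with $\dist(z,\X)=h$. Set $t:=h^2/\nu\leq T$ and $y_s:=\Phi_{s-t}z$, and choose $x\in\X$ with $|x-y_0|\leq h$. We use a barrier of the type familiar from Krylov-Safonov estimates. For $s\in[0,t]$ let
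\[
 \varphi(s,y):=\frac{|y-y_s|^2}{h^2},\qquad\psi:=2-\frac{7s}{4t}-\varphi .
\]
Where $\psi>0$ we have $\varphi<2$, so \eqref{eq:sq} gives $(\partial_s+\LL)\psi\geq-C/t$. If $h_0$ is small, then at such points the projection of $y-y_s$ onto $T_y\M$ has length at least $|y-y_s|/2$. This gives $\nu|\nabla\psi|^2\geq\varphi/t\geq(\frac14-\psi)/t$. Therefore the $C^2$ function $\psi_+^3$ satisfies
\[
 (\partial_s+\LL)\psi_+^3=3\psi_+^2(\partial_s+\LL)\psi+6\nu\psi_+|\nabla\psi|^2
 \geq\frac{\psi_+}t\Big(\frac32-C\psi_+\Big)\geq-\frac{C'}t\psi_+^3 .
\]
Since $\psi(0,x)\geq1$, it follows that $\int\psi_+^3(t,\cdot)\,df_t^x\geq e^{-C'}$. The integrand is at most $1$ and vanishes outside $B(z,h/2)$, so $f_t^x(B(z,h/2))\geq e^{-C'}$. The test function $g=\dist(\cdot,\X)$ now gives $e_t(x)\geq e^{-C'}h/2$.
\end{proof}

\section{Lower bounds for general rate matrices}\label{sec:lower}

In this section $Q$ is any rate matrix on $\X$. Most of the argument uses only the following weak form of accuracy.

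\begin{definition}\label{def:reg}
A point $x\in\X$ is \emph{$\sigma$-regular} if the chain started at $x$ satisfies
\[
 \E|X_{s+T}-\Phi_TX_s|\leq\sigma\qquad\text{for all }s\in[0,5T].
\]
\end{definition}

By the Markov property and Lemma \ref{lem:cont}(i),
\begin{equation}\label{eq:allreg}
 \text{every $x\in\X$ is $\sigma$-regular if }\ \sigma\geq\max_{y\in\X}e_T(y)+C\sqrt\nu .
\end{equation}
If the starting point is $\sigma$-regular, then \eqref{eq:flow} and the triangle inequality give
\begin{equation}\label{eq:iter}
 \E|X_{s+jT}-\Phi_{jT}X_s|\leq C\sigma\qquad\text{for }s\geq0\text{ and integers }j\geq0\text{ with }s+jT\leq6T .
\end{equation}

Fix a ball $U=B(x_0,r_0)$, with $r_0\leq1$, that contains no critical point of $\rho$. For $\beta>0$, the density increases strictly along trajectories that start in $U$. By compactness there is a constant $a>0$ such that
\begin{equation}\label{eq:a}
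 |\Phi_{3T}x-\Phi_{2T}x|\geq2a\qquad\text{for all }x\in U,\ \beta\in[\tfrac12,1].
\end{equation}

\subsection{Forecasts and their quadratic variation}

Let $g$ be a function from $\X$ to a Hilbert space. Define
\[
 \Gamma g(y):=\sum_{y'\neq y}Q(y,y')\|g(y')-g(y)\|^2,\qquad V_g[t,t']:=\sum_{t<s\leq t'}\|g(X_s)-g(X_{s-})\|^2 .
\]
We recall two standard identities:
\begin{align}
 \E V_g[t,t']&=\int_t^{t'}\E\,\Gamma g(X_s)\,ds,\label{eq:QV}\\
 \E\|g(X_{t'})-P_{t'-t}g(X_t)\|^2&=\int_t^{t'}\E\,\Gamma(P_{t'-s}g)(X_s)\,ds.\label{eq:var}
\end{align}
The first is the compensation formula for jumps. The second follows by differentiating $\E\|P_{t'-s}g(X_s)\|^2$ in $s$.

Suppose that the chain visits $N$ distinct states during $[t,t']$. Erasing loops leaves a path from $X_t$ to $X_{t'}$ made of at most $N-1$ of its jumps. The Cauchy-Schwarz inequality then gives
\begin{equation}\label{eq:CS}
 \|g(X_{t'})-g(X_t)\|^2\leq(N-1)\,V_g[t,t'] .
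\end{equation}
To show that many states are visited, we therefore look for a function $g$ that moves a lot and has small quadratic variation. The position of the chain will not do, because it may oscillate rapidly. We use forecasts of the future position instead.

Our hypothesis controls first moments, while \eqref{eq:var} involves second moments. To connect them we use the classical fact that the square root of the $\ell^1$ distance is Hilbertian. Choose $D$ with $\M\subset[-D,D]^d$, let $\HH=L^2([-D,D];\R^d)$, and for $x=(x^1,\dots,x^d)\in\M$ set $k(x):=(\1_{[-D,x^i]})_{i=1}^d\in\HH$. Then
\begin{equation}\label{eq:k}
 |x-y|\leq\|k(x)-k(y)\|^2\leq\sqrt d\,|x-y| .
\end{equation}
The \emph{forecast with lag $\tau$} is the function $k_\tau:=P_\tau k:\X\to\HH$.

\begin{lemma}\label{lem:budget}
Start the chain at a $\sigma$-regular point, and put $\gamma(s,\tau):=\E\,\Gamma k_\tau(X_s)$. For $T\leq t\leq u\leq6T$,
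\begin{align}
 \E\|k(X_u)-k_{u-t}(X_t)\|^2&\leq C\sigma,\label{eq:forecast}\\
 \int_T^u\gamma(s,u-s)\,ds&\leq C\sigma.\label{eq:budget}
\end{align}
\end{lemma}

\begin{proof}
Choose an integer $j\geq0$ with $u-jT\in[0,T]$. The variable $k(\Phi_{jT}X_{u-jT})$ is determined by the path up to time $t$. Among all such variables, the conditional expectation $k_{u-t}(X_t)$ is the closest to $k(X_u)$ in mean square. So \eqref{eq:forecast} follows from \eqref{eq:iter} and \eqref{eq:k}. By \eqref{eq:var}, the bound \eqref{eq:budget} is the case $t=T$ of \eqref{eq:forecast}.
\end{proof}

\subsection{The number of states visited in a short time}

We call a number \emph{dyadic} if it equals $2^{-j}T$ for an integer $j\geq0$. Let $\delta\leq\delta_0$ be dyadic. Let $\theta$ be uniformly distributed on $[T,2T]$ and independent of the chain, and let $N$ be the number of distinct states visited during $[\theta,\theta+\delta]$. Consider the event
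\[
 G:=\Big\{\frac1{\delta_0}\int_0^{\delta_0}|X_{3T+s}-X_{2T+s}|\,ds\geq a\Big\},
\]
on which the chain travels a macroscopic distance.

\begin{proposition}\label{prop:clock}
If the chain starts at a $\sigma$-regular point, then for every $\ell>0$,
\[
 \PP\big(G\cap\{N\leq\ell\}\big)\leq C\Big(\frac\sigma{\delta_0}+\frac{\ell\sigma\delta_0}\delta\Big).
\]
\end{proposition}

\begin{proof}
Since $N\geq1$, we may assume that $\ell\geq1$. We apply \eqref{eq:CS} to the whole profile of forecasts,
\[
 H(y):=\big(k_\tau(y)\big)_{0\leq\tau\leq3T}\in L^2([0,3T];\HH).
\]
The semigroup acts on it by a shift: $P_\delta H(y)=(k_{\tau+\delta}(y))_{0\leq\tau\leq3T}$.

\emph{Step 1: the shift moves the profile.} For $u\geq\theta$ let $F(u):=k_{u-\theta}(X_\theta)$, and let
\[
 I:=\int_{2T}^{4T}\|k(X_u)-F(u)\|^2\,du .
\]
By \eqref{eq:forecast}, $\E I\leq C\sigma$. Since $T/\delta_0$ is an integer, the triangle inequality and \eqref{eq:k} show that on $G$,
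\[
 a\delta_0\leq\int_{2T}^{3T}|X_{u+\delta_0}-X_u|\,du\leq3\int_{2T}^{3T}\|F(u+\delta_0)-F(u)\|^2\,du+6I .
\]
Write $F(u+\delta_0)-F(u)$ as a sum of $\delta_0/\delta$ increments $F(u'+\delta)-F(u')$. Each $u'$ lies in $[2T,4T]\subset[\theta,\theta+3T]$. By Minkowski's inequality, the last integral is at most $(\delta_0/\delta)^2\|P_\delta H(X_\theta)-H(X_\theta)\|^2$. Thus on the event $G\cap\{I\leq a\delta_0/12\}$,
\begin{equation}\label{eq:signal}
 \|P_\delta H(X_\theta)-H(X_\theta)\|^2\geq4\mu,\qquad\text{where }\mu:=\frac{a\delta^2}{24\delta_0}.
\end{equation}

\emph{Step 2: the profile fluctuates little.} For $s\in[T,3T]$ let $\bar\gamma(s):=\int_0^{6T-s}\gamma(s,\tau)\,d\tau$. Integrating \eqref{eq:budget} over $u\in[T,6T]$ gives $\int_T^{3T}\bar\gamma\leq C\sigma$. For fixed $t\in[T,2T]$, the identities \eqref{eq:QV} and \eqref{eq:var} read
\begin{align*}
 \E V_H[t,t+\delta]&=\int_t^{t+\delta}\!\!\int_0^{3T}\gamma(s,\tau)\,d\tau\,ds,\\
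 \E\|H(X_{t+\delta})-P_\delta H(X_t)\|^2&=\int_t^{t+\delta}\!\!\int_0^{3T}\gamma(s,\tau+t+\delta-s)\,d\tau\,ds .
\end{align*}
Because $t+\delta\leq3T$, both are at most $\int_t^{t+\delta}\bar\gamma$. Averaging over $t$, we obtain
\begin{equation}\label{eq:noise}
 \E V_H[\theta,\theta+\delta]+\E\|H(X_{\theta+\delta})-P_\delta H(X_\theta)\|^2\leq C\sigma\delta .
\end{equation}

\emph{Step 3: conclusion.} By Markov's inequality, the three bounds
\[
 I\leq\frac{a\delta_0}{12},\qquad\|H(X_{\theta+\delta})-P_\delta H(X_\theta)\|^2\leq\mu,\qquad V_H[\theta,\theta+\delta]\leq\frac\mu\ell
\]
hold outside an event of probability at most $C(\sigma/\delta_0+\ell\sigma\delta_0/\delta)$. If they hold and $G$ occurs, then \eqref{eq:signal} and \eqref{eq:CS} give
\[
 \mu\leq\|H(X_{\theta+\delta})-H(X_\theta)\|^2\leq(N-1)\frac\mu\ell ,
\]
and so $N>\ell$.
\end{proof}

We will verify $G$ in the following way. Let $\beta\geq\frac12$, let the chain start at $x\in U$, and define
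\begin{equation}\label{eq:D}
 \mathcal D:=\frac1{\delta_0}\int_0^{\delta_0}\Big((1+e^{LT})\,|X_{2T+s}-\Phi_{2T}x|+|X_{3T+s}-\Phi_TX_{2T+s}|\Big)\,ds .
\end{equation}
By \eqref{eq:flow}, \eqref{eq:a} and the triangle inequality, $G$ occurs whenever $\mathcal D\leq a$.

\subsection{Accuracy at a single time}

We now show that chains started far apart use different states. Regularity does not tell us where the chain is at times that are not multiples of $T$. So we tell states apart by their forecasts.

\begin{proposition}\label{prop:pack}
There are $K,c,\sigma_0>0$ with the following property. Let $\beta\geq\frac12$ and $0<\sigma\leq\sigma_0$. If $\X\cap U$ contains $J\geq1$ points that are $\sigma$-regular and at mutual distances greater than $K\sigma$, then
\[
 n\geq cJ/\sigma\qquad\text{and}\qquad\Lambda(Q)\geq c/\sigma^2 .
\]
\end{proposition}

\begin{proof}
Take $\delta=\delta_0\in[K_0\sigma,2K_0\sigma]$ dyadic and $\ell:=c_0/\sigma$. We will choose $K_0$ large and $c_0$ small, and then $\sigma_0$ small. Put $\tau:=2T-\theta$. For a $\sigma$-regular point $x\in U$ let $z:=\Phi_{2T}x$ and
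\[
 A_x:=\big\{y\in\X:\|k_\tau(y)-k(z)\|\leq2\sqrt\delta\big\}.
\]
This set is random only through $\theta$. Let $N_x$ be the number of distinct points of $A_x$ visited during $[\theta,\theta+\delta]$ by the chain started at $x$. We claim that
\begin{equation}\label{eq:claim}
 \PP(N_x\leq\ell)\leq\tfrac12 .
\end{equation}

Consider the three conditions
\begin{gather}
 \|k_\tau(X_\theta)-k(z)\|^2\leq\delta,\label{eq:E1}\\
 V_{k_\tau}[\theta,\theta+\delta]\leq\delta/\ell,\label{eq:E2}\\
 \frac1\delta\int_0^\delta\Big(\|k(X_{2T+s})-k_\tau(X_{\theta+s})\|^2+|X_{3T+s}-\Phi_TX_{2T+s}|\Big)\,ds\leq\delta.\label{eq:E3}
\end{gather}
By Jensen's inequality and \eqref{eq:iter}, the left side of \eqref{eq:E1} has mean at most $\E\|k(X_{2T})-k(z)\|^2\leq C\sigma$. By \eqref{eq:QV}, and by \eqref{eq:budget} with $u=2T+s$, the left side of \eqref{eq:E2} has mean
\[
 \frac1T\int_0^\delta\!\!\int_T^{2T}\gamma(t+s,2T-t)\,dt\,ds\leq C\sigma\delta .
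\]
By \eqref{eq:forecast} and regularity, the left side of \eqref{eq:E3} has mean at most $C\sigma$. So all three conditions hold outside an event of probability at most $C(\sigma/\delta+\sigma\ell)$.

Suppose that they hold and that $N_x\leq\ell$. By \eqref{eq:E1}, $X_\theta\in A_x$. Assume that the chain first leaves $A_x$ at a time $t'\in(\theta,\theta+\delta]$. It visits at most $\ell+1$ states during $[\theta,t']$, so \eqref{eq:CS} and \eqref{eq:E2} give $\|k_\tau(X_{t'})-k_\tau(X_\theta)\|\leq\sqrt\delta$. With \eqref{eq:E1} this puts $X_{t'}$ in $A_x$, a contradiction. Hence the chain stays in $A_x$ throughout $[\theta,\theta+\delta]$. It follows that $N=N_x\leq\ell$, and that for $s\in[0,\delta]$,
\[
 |X_{2T+s}-z|\leq\|k(X_{2T+s})-k(z)\|^2\leq2\|k(X_{2T+s})-k_\tau(X_{\theta+s})\|^2+8\delta .
\]
Now \eqref{eq:E3} gives $\mathcal D\leq C\delta$, so $G$ occurs if $\sigma_0$ is small. By Proposition \ref{prop:clock},
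\[
 \PP(N_x\leq\ell)\leq C(\sigma/\delta+\sigma\ell)\leq C(K_0^{-1}+c_0).
\]
This proves \eqref{eq:claim} for suitable $K_0$ and $c_0$.

If $A_x$ and $A_{x'}$ intersect for some value of $\theta$, then $|\Phi_{2T}x-\Phi_{2T}x'|\leq16\delta$ by \eqref{eq:k}. Hence $|x-x'|\leq K\sigma$, where $K:=32e^{2LT}K_0$. The sets attached to our $J$ points are therefore disjoint for each value of $\theta$. By \eqref{eq:claim} each has expected size at least $\ell/2$, so $n\geq J\ell/2$.

Finally, $N_x$ exceeds the number of jumps in $(\theta,\theta+\delta]$ by at most one. Thus $\ell/2\leq1+\Lambda(Q)\delta$, which gives the second bound when $\sigma_0\leq c_0/4$.
\end{proof}

\begin{proposition}\label{prop:single}
For every $\X$, every rate matrix $Q$ on $\X$ and every $\beta\in[0,1]$,
\[
 \max_{x\in\X}e_T(x)+h(\X)+\sqrt\nu\geq c\max\big\{n^{-1/(m+1)},\,(1+\Lambda(Q))^{-1/2}\big\}.
\]
\end{proposition}

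\begin{proof}
Let $\sigma$ be a large constant multiple of the left side, so that all points are $\sigma$-regular by \eqref{eq:allreg}. We may assume that $\sigma\leq\min\{\sigma_0,r_0/2\}$, since otherwise there is nothing to prove. Then $\beta\geq\frac12$. The ball $B(x_0,r_0/2)$ contains at least $c\sigma^{-m}$ points at mutual distances greater than $(K+2)\sigma$. Move each of them to a nearest data point, which lies within $h(\X)\leq\sigma$. Proposition \ref{prop:pack} gives $n\geq c\sigma^{-m-1}$ and $\Lambda(Q)\geq c\sigma^{-2}$.
\end{proof}

\subsection{Accuracy on a time interval}

When $\nu$ is much larger than $r^2$, the previous argument locates states only to within $\sqrt\nu$. Accuracy at all times up to $T$ lets us locate them to within $r$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $h(\X)\leq r$, we have $n\geq cr^{-m}$. Let $\sigma$ be a large constant multiple of $\sqrt{r^2+\nu}$, so that all points are $\sigma$-regular. It remains to show that $nr^m\geq cr/\sigma^2$. This is already known if $\nu>r$, or if $\sigma$ exceeds a constant $\sigma_1$ chosen below. So assume that $\nu\leq r$ and $\sigma\leq\sigma_1$. For small $\sigma_1$ we then have $\beta\geq\frac12$ and $r\leq\min\{r_0/2,T\}$.

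The identity $P_{t+s}g-S_{t+s}g=P_t(P_sg-S_sg)+(P_t-S_t)S_sg$ on $\X$, together with Lemma \ref{lem:cont}(iii), shows that
\begin{equation}\label{eq:long}
 e_t(x)\leq Cr\qquad\text{for all }x\in\X,\ t\leq3T .
\end{equation}
Choose dyadic numbers $\delta\in[r/2,r]$ and $\delta_0\in[K_0\sigma,2K_0\sigma]$, where $K_0\geq1$. Put $\ell:=c_0r/\sigma^2$.

\emph{Step 1: many states are visited.} Start the chain at $x\in\X\cap U$. By \eqref{eq:long}, Lemma \ref{lem:cont}(i) and regularity, the quantity \eqref{eq:D} has mean at most $C\delta_0$. Hence $\PP(G^c)\leq C\delta_0$, and Proposition \ref{prop:clock} gives
\[
 \PP(N\leq\ell)\leq C\big(K_0\sigma_1+K_0^{-1}+c_0K_0\big).
\]
We choose $K_0$ large, and then $c_0$ and $\sigma_1$ small, so that this is at most $1/10$ and $2K_0\sigma_1\leq T$.

\emph{Step 2: these states are close together.} Since $\nu\leq r$, the chain started at any $y\in\X$ satisfies
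\[
 \E|X_s-y|\leq r+C\sqrt{\nu s}+Cs\leq C_1r\qquad\text{for }s\leq\delta .
\]
Let $\zeta$ be its first exit time from $B(y,11C_1r)$. By the strong Markov property, on $\{\zeta\leq\delta\}$ the conditional mean of $|X_\delta-y|$, given the path up to $\zeta$, is at least $10C_1r$. Hence $\PP(\zeta\leq\delta)\leq1/10$. Define
\[
 A:=\big\{y\in\X:\#(\X\cap B(y,11C_1r))>\ell\big\}.
\]
Applying the exit estimate at time $\theta$ and using Step 1, we find that $\PP(X_\theta\in A)\geq4/5$ for every starting point in $\X\cap U$.

\emph{Step 3: the set $A$ is spread out.} Let $g:=(1-\dist(\cdot,A)/(K_1r))_+$, so that $\Lip g\leq1/(K_1r)$. Let $w\in B(x_0,r_0/2)$, and let $x\in\X\cap U$ be within $r$ of $w$. By \eqref{eq:long} and Lemma \ref{lem:cont}(iii),
\[
 \frac1T\int_T^{2T}S_tg(w)\,dt\geq\frac1T\int_T^{2T}P_tg(x)\,dt-\frac C{K_1}\geq\frac45-\frac C{K_1}\geq\frac12
\]
for a large constant $K_1$. Integrating over $w$ and using Lemma \ref{lem:cont}(ii), we get $\int_\M g\geq c$. So the set of points within $K_1r$ of $A$ has volume at least $c$. Each such point has more than $\ell$ data points within distance $K_2r$, where $K_2:=K_1+11C_1$. Therefore
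\[
 c\,\ell\leq\int_\M\#\big(\X\cap B(w,K_2r)\big)\,dw\leq Cnr^m.\qedhere
\]
\end{proof}

\section{Rate matrices of optimal accuracy}\label{sec:upper}

We now prove Theorem \ref{thm:upper}. We first build a chain on auxiliary sites, which are closely spaced along trajectories of $v$ and widely spaced across them. Then we let nearby data points stand in for the sites. Grids aligned with a flow are a familiar device in numerical analysis, and so is the choice of jump rates by matching moments \cite{KD}. The point to notice is that replacing sites by data points costs $O(r)$ once, and not at every jump.

We may assume that $r$ is below a small constant, since otherwise $Q=0$ will do. Set
\[
 \lambda:=\kappa\min\{r,r^2+\nu\},
\]
where the constant $\kappa\in(0,1]$ will be fixed in section \ref{sec:rates}. Until then, constants do not depend on $\kappa$.

\subsection{Sites along trajectories}

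For $z\in\M$ let $O(z):=\{\Phi_tz:0\leq t\leq T\}$. Let $Z\subset\M$ be a maximal set for which the arcs $O(z)$, $z\in Z$, are at mutual distances at least $r$. It is finite. For $z\in Z$ put
\[
 n_z:=\max\big\{1,\lceil T|v(z)|/\lambda\rceil\big\},\qquad\tau_z:=T/n_z .
\]
Then $\tau_z|v(z)|\leq\lambda$, and $\tau_z|v(z)|\geq\lambda/2$ if $n_z\geq2$.

A \emph{site} is a pair $p=(z,j)$, where $z\in Z$ and $j$ is an integer with $0\leq j<4n_z$. Its \emph{position} is $\bar p:=\Phi_{j\tau_z-T}\,z$. We call $p$ an \emph{entry site} if $j\leq2n_z$, and a \emph{last site} if $j=4n_z-1$.

\begin{lemma}\label{lem:sites}
Every point of $\M$ is within $Cr$ of the position of an entry site. Every ball of radius $3r$ contains the positions of at most $Cr/\lambda$ sites.
\end{lemma}

\begin{proof}
Let $y\in\M$. By maximality there are $z\in Z$ and $t,t'\in[0,T]$ with $|\Phi_ty-\Phi_{t'}z|<r$. By \eqref{eq:flow}, $|y-\Phi_{t'-t}z|\leq e^{LT}r$. Since $t'-t\in[-T,T]$, the point $\Phi_{t'-t}z$ is within $C\tau_z|v(z)|\leq Cr$ of an entry site.

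For each $i\in\{-1,0,1,2\}$, the arcs $\Phi_{iT}O(z)$, $z\in Z$, are at mutual distances at least $e^{-2LT}r$. So at most $C$ points $z\in Z$ contribute sites to a given ball of radius $3r$. Fix one of them. If $n_z=1$, it contributes at most four sites. Otherwise, split $[-T,3T]$ into at most $C$ intervals of length at most $L^{-1}\log\frac32$. On each interval the velocity of $t\mapsto\Phi_tz$ differs from its initial value $v_0$ by at most $|v_0|/2$, and $|v_0|\geq c|v(z)|$. Hence consecutive sites advance by at least $c\lambda$ in the direction of $v_0$. At most $Cr/\lambda$ of them lie in the ball.
\end{proof}

\subsection{Drift and diffusion on the sites}\label{sec:rates}

From each site $p=(z,j)$ we make a \emph{drift jump} at rate $1/\tau_z$. If $p$ is not a last site, the jump goes to $(z,j+1)$, whose position is $\Phi_{\tau_z}\bar p$. If $p$ is a last site, it goes to a fixed entry site within $Cr$ of $\Phi_{\tau_z}\bar p$. We call a drift jump of the second kind a \emph{transfer}.

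Let $\xi\in\R^m$ denote normal coordinates centered at $\bar p$, and let $\xi_0$ be the coordinates of $\Phi_{\tau_z}\bar p$. The trajectory from $\bar p$ to this point has length at most $C\tau_z|v(z)|\leq C\lambda$. Hence
\begin{equation}\label{eq:xi0}
 |\xi_0|\leq C\lambda,\qquad|\xi_0|/\tau_z\leq C,\qquad|\xi_0/\tau_z-v(\bar p)|\leq C\lambda .
\end{equation}

If $\nu\leq r^2$, there are no other jumps. If $\nu>r^2$, we add jumps that supply the diffusion and cancel the leading errors of the drift jumps. Their rates come from the next lemma. There $\alpha$ is a multi-index, and $d_\alpha$ equals $2$ if $y^\alpha$ is the square of a coordinate and $0$ otherwise.

\begin{lemma}\label{lem:quad}
There are $\epsilon_0,C>0$, depending only on $m$, with the following property. Let $Y\subset\R^m$ be a finite set such that every point of the unit ball is within $\epsilon_0$ of $Y$. Let $|\epsilon_\alpha|\leq\epsilon_0$ for $1\leq|\alpha|\leq3$. Then there are weights $\omega_y\geq0$, $y\in Y$, which vanish for $|y|>2$ and satisfy
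\[
 \sum_y\omega_y\leq C,\qquad\sum_y\omega_y\,y^\alpha=d_\alpha+\epsilon_\alpha\quad(1\leq|\alpha|\leq3).
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the multiple of Lebesgue measure on the unit ball with $\int\xi^\alpha d\mu=d_\alpha$ for $1\leq|\alpha|\leq3$. Let $y(\xi)$ be a measurable choice of a point of $Y$ nearest to $\xi$. We take for $\omega$ the image under $y(\cdot)$ of the measure $(1+\sum_{1\leq|\alpha'|\leq3}c_{\alpha'}\xi^{\alpha'})\mu$. The moment conditions become the linear system
\[
 \sum_{\alpha'}c_{\alpha'}\int y(\xi)^\alpha\xi^{\alpha'}d\mu=\epsilon_\alpha+\int\big(\xi^\alpha-y(\xi)^\alpha\big)d\mu .
\]
Its right side is $O(\epsilon_0)$. Its matrix is within $O(\epsilon_0)$ of the Gram matrix of the monomials, which is invertible. For small $\epsilon_0$ there is thus a solution of size $O(\epsilon_0)$, and the density $1+\sum c_{\alpha'}\xi^{\alpha'}$ lies in $[0,2]$.
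\end{proof}

Suppose that $\nu>r^2$, so that $\lambda\leq2\kappa\nu$ and $\lambda\leq r$. Let $R$ be a large constant multiple of $r$. Fix a site $p$, and let $Y$ consist of the points $\xi/R$, where $\xi$ runs over the coordinates of the entry sites with $|\xi|\leq2R$. By Lemma \ref{lem:sites}, $Y$ satisfies the hypothesis of Lemma \ref{lem:quad} if $R/r$ is large enough and $r$ is small. Put
\[
 \epsilon_\alpha:=\frac R\nu\Big(v(\bar p)-\frac{\xi_0}{\tau_z}\Big)^\alpha\quad\text{if }|\alpha|=1,\qquad
 \epsilon_\alpha:=-\frac{R^{2-|\alpha|}}\nu\,\frac{\xi_0^\alpha}{\tau_z}\quad\text{if }|\alpha|\in\{2,3\}.
\]
By \eqref{eq:xi0}, $|\epsilon_\alpha|\leq C\lambda/\nu\leq C\kappa$. We now fix $\kappa$ so that this is at most $\epsilon_0$. For each $y\in Y$ we add a \emph{diffusive jump}, at rate $\nu R^{-2}\omega_y$, from $p$ to an entry site with coordinates $Ry$.

Let $\tilde Q$ be the resulting rate matrix on the sites, in either case, and let $Y_t$ be its chain. We view a function on $\M$ as a function of the sites through their positions.

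\begin{proposition}\label{prop:sites}
For every site $p$, every $t\leq T$ and every $1$-Lipschitz function $g$, the chain started at $p$ satisfies
\[
 |\E g(\bar Y_t)-S_tg(\bar p)|\leq Cr .
\]
\end{proposition}

\begin{proof}
Extend $g$ to a $1$-Lipschitz function on $\R^d$ and mollify it at scale $r$. This changes $g$ by at most $r$. So we may assume that $g$ is smooth with $\|\nabla^jg\|_\infty\leq Cr^{1-j}$ for $1\leq j\leq4$. Let $u_s:=S_sg$. By Dynkin's formula,
\begin{equation}\label{eq:duh}
 \E g(\bar Y_t)-S_tg(\bar p)=\int_0^t\E\big[(\tilde Q-\LL)u_{t-s}(Y_s)\big]\,ds .
\end{equation}
Define $Q'u$ in the same way as $\tilde Qu$, except that at a last site $q=(z,j)$ the value of $u$ after the transfer is replaced by $u(\Phi_{\tau_z}\bar q)$. We estimate the contributions of $\tilde Q-Q'$ and $Q'-\LL$ to \eqref{eq:duh} separately.

\emph{Transfers.} Since $\Lip u_s\leq C$, the contribution of $\tilde Q-Q'$ is at most $Cr$ times the expected number of transfers up to time $T$. Consider the function $\chi(z,j):=(j/n_z-2)_+\in[0,2]$. A transfer lowers it by at least $1$. A diffusive jump does not raise it. The other drift jumps occur at rate $n_z/T$ and raise it by at most $1/n_z$, so their expected total effect up to time $T$ is at most $1$. Hence the expected number of transfers is at most $3$.

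\emph{The case $\nu\leq r^2$.} Here $\lambda\leq2r^2$. Taylor's formula, \eqref{eq:xi0} and Lemma \ref{lem:cont}(iv) give
\[
 |(Q'-\LL)u_s|\leq C\lambda\|\nabla u_s\|_\infty+C(\lambda+\nu)\|\nabla^2u_s\|_\infty\leq Cr .
\]

\emph{The case $\nu>r^2$.} At the center of normal coordinates, $\Delta$ is the Euclidean Laplacian. By the choice of the $\epsilon_\alpha$, the operators $Q'$ and $\LL$ therefore agree, at each site, on polynomials of degree at most three in the normal coordinates of that site. Taylor's formula along geodesics and Lemma \ref{lem:cont}(iv) give
\[
 |(Q'-\LL)u_s|\leq C(\nu R^2+\lambda^3)\|\nabla^4u_s\|_\infty\leq\frac{C\nu r^2}{(r^2+\nu s)^{3/2}} .
\]
Since $\int_0^\infty\nu r^2(r^2+\nu s)^{-3/2}ds=2r$, the contribution to \eqref{eq:duh} is again at most $Cr$.
\end{proof}

\subsection{From sites to data points}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Partition $\M$ into the Voronoi cells of a maximal $3r$-separated set. Each cell contains a ball of radius $r$ and lies in a ball of radius $3r$. By Lemma \ref{lem:sites}, it contains at most $Cr/\lambda\leq C(1+r/(r^2+\nu))$ sites. If $K_*$ is large, then \eqref{eq:enough} shows that it contains at least as many data points. So there is an injection $\iota$ from the sites into $\X$ with $|\iota(p)-\bar p|\leq6r$.

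Define a map $\pi$ from $\X$ to the sites as follows. Put $\pi(\iota(p)):=p$, and send each remaining data point to a site within distance $Cr$ of it. Then set
\[
 Q(x,\iota(p')):=\tilde Q(\pi(x),p')\qquad\text{for all sites }p'\neq\pi(x).
\]
Let the other off-diagonal entries be zero, and choose the diagonal so that the rows sum to zero.

For every function $F$ of the sites we have $Q(F\circ\pi)=(\tilde QF)\circ\pi$. Hence $\pi(X_t)$ has the law of $Y_t$ started at $\pi(X_0)$. Every $x\in\X$ is within $Cr$ of the position of $\pi(x)$. Proposition \ref{prop:sites} and Lemma \ref{lem:cont}(iii) now give $\Err_\beta(Q)\leq Cr$. All jumps have length at most $Cr$. If $\nu\leq r^2$, there is only one jump from each point.
\end{proof}

\begin{remark}\label{rem:plugin}
The constants in Theorem \ref{thm:upper} depend on $\rho$ only through a bound on $\|\nabla\log\rho\|_{C^4}$. The construction can therefore be run with any smooth positive estimator $\hat\rho$ for which this norm stays bounded. By Duhamel's formula and Lemma \ref{lem:cont}(iii), the error relative to the true equation is then at most $C(r+\|\nabla\log\hat\rho-\nabla\log\rho\|_\infty)$.
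\end{remark}

\section{Random samples and implications for graph mean shift}\label{sec:random}

Let $\X$ consist of $n$ independent samples from $\rho$. With probability tending to one,
\begin{gather}
 cnr^m\leq\#\big(\X\cap B(w,r)\big)\leq Cnr^m\qquad\text{for all }w\in\M,\ r\in[C_0h_n,1],\label{eq:balls}\\
 ch_n\leq h(\X)\leq C_0h_n.\label{eq:cover}
\end{gather}
Both facts are standard. The first follows from Chernoff's inequality and a union bound over radii of the form $2^{-j}$ and over centers in a net. It implies the upper bound in \eqref{eq:cover}. For the lower bound, take $cn/\log n$ disjoint balls of radius comparable to $h_n$, each of probability at most $\log n/(4n)$. Each is empty with probability at least $n^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs with probability tending to one.

For the rest of the section we assume that \eqref{eq:balls} and \eqref{eq:cover} hold and that $n$ is large.

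\subsection{The three regimes}

\begin{proof}[Proof of Theorem \ref{thm:random}]
We have $r_n(\beta)=\max\{h_n,r_*\}$, where
\[
 r_*:=\min\big\{n^{-1/(m+1)},(n\nu)^{-1/(m-1)}\big\}
\]
and the second entry is infinite if $\nu=0$.

For the upper bound take $r=K'r_n(\beta)$, with $K'\geq\max\{1,C_0\}$ a large constant. Then
\[
 nr^m\geq(K')^m\log n\qquad\text{and}\qquad nr^{m-1}(r^2+\nu)\geq(K')^{m-1}.
\]
Since $m\geq2$, \eqref{eq:balls} implies \eqref{eq:enough} if $K'$ is large enough. Theorem \ref{thm:upper} gives the upper bound.

For the lower bound let $Q$ be any rate matrix, and set $r:=\Err_\beta(Q)+h(\X)$. We may assume that $r\leq1$. Theorem \ref{thm:lower} gives $nr^{m+1}+n\nu r^{m-1}\geq c$, and hence $r\geq cr_*$. Together with \eqref{eq:cover}, this shows that $r\geq cr_n(\beta)$. It remains to remove the term $h(\X)$. If $h(\X)^2\leq\nu T$, then $h(\X)\leq C\Err_\beta(Q)$ by Lemma \ref{lem:hole}. Otherwise $\nu\leq Ch_n^2\leq n^{-2/(m+1)}$, so $r_n(\beta)=n^{-1/(m+1)}$ and $h(\X)=o(r_n(\beta))$. In both cases $\Err_\beta(Q)\geq cr_n(\beta)$.
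\end{proof}

\subsection{Mean shift}

\begin{proof}[Proof of Theorem \ref{thm:MS}]
Part (a) follows from Proposition \ref{prop:single}, because $\nu=0$ and $h(\X)=o(n^{-1/(m+1)})$.

For (b) we use Definition \ref{def:reg} and Proposition \ref{prop:pack} with $T':=T/6$ in place of $T$. Let $\sigma:=c_1n^{-1/(m+1)}$, where $c_1$ is a small constant. Call $x\in\X\cap U$ \emph{accurate} if $\sup_{t\leq T}e_t(x)\leq\sigma/(1+e^{LT})$. For $\beta=1$ we have $e_t(x)=\E|X_t-\Phi_tx|$. So if $x$ is accurate and $s\leq5T'$, then
\[
 \E|X_{s+T'}-\Phi_{T'}X_s|\leq e_{s+T'}(x)+e^{LT}e_s(x)\leq\sigma .
\]
Thus accurate points are $\sigma$-regular. By Proposition \ref{prop:pack}, a maximal family of accurate points at mutual distances greater than $K\sigma$ has at most $Cn\sigma$ members. The balls of radius $K\sigma$ around them cover all accurate points. By \eqref{eq:balls}, the number of accurate points is at most
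\[
 Cn\sigma\cdot n\sigma^m=Cc_1^{m+1}n .
\]
On the other hand, $U$ contains at least $cn$ data points. For small $c_1$, at least half of these are not accurate. This proves (b).

For (c), note that \eqref{eq:balls} and $\veps\geq c_*h_n$ leave at most $Cn\veps^m$ positive entries in each row of \eqref{eq:Qms}. Each of them is at most $C\veps/(n\veps^{m+2})$. Here $C$ depends also on $\eta$, $c_*$ and $L_*$. Hence $\Lambda(Q^{ms})\leq C/\veps$, and (c) follows from (a).
\end{proof}

\end{document}
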